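# A log-Sobolev position for cold-start logconcave sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of a local random walk is limited by the perimeter $\operatorname{Per}(\pi)$ of its target, which for a uniform law is the ratio of surface area to volume. Convergence from a cold start is controlled by the log-Sobolev constant $\mathsf C_{\rm LS}(\pi)$. For isotropic convex bodies in $\mathbb R^d$, the scale-free product $\mathsf C_{\rm LS}\operatorname{Per}^2$ can have order $d^3$. The usual truncation lowers the bound to $d^{2.5}$, which is also the cost of heat-capacity annealing.

We show that a different affine position removes this loss. Every centrally symmetric convex body has a linear image whose uniform law satisfies

$$\operatorname{Per}(\pi)\le d,\qquad \mathsf C_{\rm LS}(\pi)\le C,$$

with $C$ universal. Every logconcave law has an affine image with perimeter $O(d)$ whose log-Sobolev constant, after removal of mass $\varepsilon$, is $O(\log(ed/\varepsilon))$. The dependence on $d$ is optimal in both statements. For a body, the position is the one in which the Lutwak–Yang–Zhang ellipsoid is a ball.

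If a centered body is supplied in this position, annealing is unnecessary in two senses. The ideal In-and-Out chain converges from a single point in $\widetilde O(d^2)$ steps, after a truncation if the body is not symmetric. An implemented chain samples from the same cold start with $\widetilde O(d^2)$ evaluations of the distance to the body or, for a polytope, of its constraints. We do not obtain this bound for membership queries.

The proofs use two recent theorems: the centered logarithmic Brunn–Minkowski inequality and the log-Sobolev inequality for subgaussian logconcave measures.

## 1 Introduction

Since the volume algorithm of Dyer, Frieze, and Kannan [9], random walks in convex bodies have been analyzed through two geometric quantities. One is the size of the boundary. A Gaussian step of variance $h$ from a uniform point of $K$ leaves the body with probability $O(\sqrt h\operatorname{Per})$, where $\operatorname{Per}=|\partial K|/|K|$. So one can take $h\asymp\operatorname{Per}^{-2}$; compare the average local conductance of Kannan, Lovász, and Simonovits [14]. The other quantity is a functional constant that measures how long the walk must diffuse.

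From a warm start, the Poincaré constant $\mathsf C_{\rm P}$ suffices. An isotropic body has $\operatorname{Per}\le d$, so the recent proof of the KLS conjecture [4, 28] gives $\mathsf C_{\rm P}\operatorname{Per}^2=O(d^2)$.

From a cold start, the initial divergence is at least of order $d$, and the relevant constant is $\mathsf C_{\rm LS}$. Here isotropy is less helpful. Lee and Vempala [19] proved the sharp bound $\mathsf C_{\rm LS}=O(D)$ for isotropic bodies of diameter $D$. After truncation to $D=O(\sqrt d)$, this leads to the exponent $2.5$, which they showed to be tight for the proper steps of the ball walk in that setting.

Algorithms have therefore relied on annealing, following Lovász and Vempala [22] and Cousins and Vempala [8]. The manuscript on heat-capacity annealing [13] and the work of Kook and Vempala [16] reach $\widetilde O(d^{2.5})$ queries in isotropic position. Both bound the radial variance along Gaussian cooling. The latter paper suggests that this exponent may be the best possible, citing the lower bound in [19]. For arbitrary bodies, Liu, Peng, Stepin, and Tang [20] compute an isotropic position with an essentially optimal $\widetilde O(d^3)$ queries.

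We ask whether the extra factor $\sqrt d$ belongs to the body or to the choice of coordinates. For $\mathsf C_{\rm LS}\operatorname{Per}^2$ it belongs to the coordinates. It disappears when one normalizes the second moment of the boundary normals in place of the second moment of the points.

### 1.1 Results

Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, let $\pi$ be its uniform law, and let $\nu(x)$ be the outer unit normal. Define the *cone matrix*

$$N_K=\frac1{|K|}\int_{\partial K}\frac{\nu(x)\nu(x)^\top}{\langle x,\nu(x)\rangle}\,\mathrm dS(x). \tag{1}$$

This matrix defines the ellipsoid of Lutwak, Yang, and Zhang [24], who also used it to bound the covariance from below [25]. We say that $K$ is in *LYZ position* if it is centered and $N_K=I$. Every convex body has such an affine image.

**Theorem 1.1 (Symmetric bodies).** *There is a universal constant $C$ such that every convex body $K=-K$ satisfies*

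$$\mathsf C_{\rm LS}(\pi)\le C\,\|N_K^{-1}\|_{\rm op},\qquad \operatorname{Per}(\pi)^2\le d\operatorname{tr}N_K .$$

*In LYZ position, therefore, $\mathsf C_{\rm LS}(\pi)\le C$ and $\operatorname{Per}(\pi)\le d$.*

Every position of the cube has $\mathsf C_{\rm LS}\operatorname{Per}^2\ge d^2/3$. Thus the cube is the worst symmetric body up to a constant factor.

A general logconcave law can have exponential tails, so some mass must be removed before a log-Sobolev inequality can hold. Its perimeter is the total variation of the gradient of its density.

**Theorem 1.2 (All logconcave laws).** *Every full-dimensional logconcave law on $\mathbb R^d$ has an invertible affine image $\pi$ with $\operatorname{Per}(\pi)\le2(d+1)$ and the following property. For each $\varepsilon\in(0,1/2]$ there is a logconcave probability measure $\pi_\varepsilon\le\pi/(1-\varepsilon)$ such that*

$$\operatorname{Per}(\pi_\varepsilon)\le4(d+1),\qquad \mathsf C_{\rm LS}(\pi_\varepsilon)\le C\log\frac{ed}{\varepsilon}.$$

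The factor $\log d$ is necessary for a product of exponential laws.

For the sampling statement, put $K_L=K\cap(-LK)$ for $L\ge1$. If $K$ is symmetric, then $K_1=K$. For any centered body, a value of $L$ polylogarithmic in $d/\varepsilon$ retains all but an $\varepsilon$ fraction of the volume.

**Theorem 1.3 (Cold starts without annealing, informal).** *Let $K$ be supplied in LYZ position, and suppose $|K_L|\ge(1-\varepsilon/4)|K|$. Start at any point of $K_L$, for example the origin.*

*(i) The ideal In-and-Out chain on $K_L$ comes within $\varepsilon$ of its stationary law in order-$q$ Rényi divergence after $\widetilde O(qLd^2)$ steps. At the step size used, the first proposal of a stationary step is accepted with probability at least $2/3$.*

*(ii) One can sample from $\pi$ with total-variation error $\varepsilon$ using $\widetilde O(Ld^2)$ evaluations of $\operatorname{dist}(\cdot,K)$. For a polytope given by linear inequalities, each evaluation can be replaced by one multiplication with its constraint matrix.*

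Each part runs a single time-homogeneous chain.

It is essential to measure the boundary by its area and not by an inscribed ball. Proposition 5.4 gives symmetric bodies for which *every* position containing a unit ball has $\mathsf C_{\rm LS}\ge c\sqrt d/\log d$. So the customary bound $d^2\mathsf C_{\rm LS}/r^2$, with $r$ the inradius, cannot be brought below $\widetilde\Omega(d^{2.5})$ by a change of coordinates.

### 1.2 Proof overview

Write the supporting half-spaces of $K$ as $\langle a,y\rangle\le1$, and weight them by cone volume, with total mass $d$. Call this measure $\sigma$, so that $N_K=\int aa^\top\mathrm d\sigma$.

Let $A\subseteq K$ be convex with centroid $z$. We compare $K$ with the centered body $A-z$, using the inequality of Liu, Sun, and Xiong [21]. The result is

$$\log\frac1{\pi(A)}\ \ge\ -\int\log(1-\langle a,z\rangle)\,\mathrm d\sigma . \tag{2}$$

So the volume lost in moving the centroid to $z$ is at least a weighted logarithmic barrier at $z$.

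For a symmetric body this barrier is at least $z^\top N_Kz/2$ everywhere in $K$. Applied to caps, this gives Gaussian tails at every depth. The theorem of [27] then turns Gaussian tails of linear functions into a log-Sobolev inequality. The trace of the same matrix bounds the perimeter.

For the implemented chain, we extend (2) to sets that protrude from $K$. This lets us replace the hard boundary by a penalty of slope $\widetilde O(d)$ and keep the log-Sobolev inequality.

### 1.3 General logconcave densities

As in the exponential lift of Kook and Vempala [15], we regard $e^{-V}$ as a marginal of the density $e^{-t}$ on the epigraph of $V$. A version of (2) holds for such exponential laws.

Without symmetry, the barrier grows only linearly in a constraint whose slack is much larger than its mean. Each slack has an exponential tail, and the total weight of the constraints is only $d+1$. Hence a convex truncation at level $\log(ed/\varepsilon)$ restores quadratic growth, however many constraints there are.

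**Organization.** Section 2 states the cited inputs. Section 3 proves the barrier inequality, and Section 4 derives the log-Sobolev inequalities for bodies. Section 5 contains the sampling results and the lower bounds. Section 6 proves Theorem 1.2.

## 2 Preliminaries and geometric inputs

The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. A convex body $K$ has volume $|K|$, support function $h_K$, and gauge $\|\cdot\|_K$. The notation $\widetilde O$ suppresses powers of $\log(qdL/\varepsilon)$.

The constant $\mathsf C_{\rm LS}(\mu)$ is the least $\kappa$ such that $\operatorname{Ent}_\mu f^2\le2\kappa\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth compactly supported $f$. If $f$ is $\lambda$-Lipschitz, Herbst's argument [1] gives, for $t\ge0$,

$$\mathbb E_\mu e^{t(f-\mathbb Ef)}\le e^{\kappa\lambda^2t^2/2},\qquad \mu(f-\mathbb Ef\ge t)\le e^{-t^2/(2\kappa\lambda^2)},\qquad \operatorname{Var}_\mu f\le\kappa\lambda^2. \tag{3}$$

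The perimeter is

$$\operatorname{Per}(\mu)=\sup\{\mathbb E_\mu\operatorname{div}\Phi:\ \Phi\in C_c^1,\ \|\Phi\|\le1\}.$$

Neither $\mathsf C_{\rm LS}$ nor $\operatorname{Per}$ increases under orthogonal projection.

Our two main inputs are recent preprints. The first extends to centered bodies an inequality conjectured by Böröczky, Lutwak, Yang, and Zhang [6] and proved for symmetric bodies in [26].

**Theorem 2.1 (Liu, Sun, and Xiong [21, Theorem 1.1]).** *Let $K,A\subset\mathbb R^n$ be convex bodies with centroid at the origin, and let $t\in[0,1]$. Then*

$$\bigl|\{y:\langle y,u\rangle\le h_K(u)^{1-t}h_A(u)^t\ \text{ for all }u\in S^{n-1}\}\bigr|\ \ge\ |K|^{1-t}|A|^t .$$

Equality holds at $t=0$. Taking right derivatives there by Aleksandrov's variational formula [29, Section 7.5] gives

$$\log\frac{|A|}{|K|}\le\frac1{|K|}\int_{\partial K}h_K(\nu)\log\frac{h_A(\nu)}{h_K(\nu)}\,\mathrm dS. \tag{4}$$

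The second input answers a question studied by Bizeul [2].

**Theorem 2.2 (Subgaussian log-Sobolev inequality [27]).** *Let $\mu$ be a centered logconcave probability measure with a density. If $\mathbb E_\mu e^{\langle\theta,X\rangle^2/\alpha^2}\le2$ for every unit vector $\theta$, then $\mathsf C_{\rm LS}(\mu)\le C\alpha^2$.*

**Lemma 2.3.** *Let $\mu$ be logconcave with a density, not necessarily centered. Suppose $\mu(\langle\theta,X\rangle\ge t)\le6e^{-t^2/v}$ for all unit $\theta$ and $t\ge0$. Then $\mathsf C_{\rm LS}(\mu)\le Cv$.*

*Proof.* Put $\xi=\langle\theta,X\rangle$. Integrating the two-sided tail gives $\mathbb Ee^{\xi^2/(13v)}\le2$. Since $(\xi-\mathbb E\xi)^2\le2\xi^2+2(\mathbb E\xi)^2$, Jensen's inequality gives $\mathbb Ee^{(\xi-\mathbb E\xi)^2/(52v)}\le2$. Apply Theorem 2.2 to the centered translate of $\mu$. $\square$

To choose $L$ for a nonsymmetric body we use the partial containment theorem of Bizeul and Klartag [3]. It says that if two convex bodies have isotropic uniform laws, then $99\%$ of the first lies in the dilate of the second by $L_0=C\log^C(d+1)$. Apply it to an isotropic image of $K$ and its negative, and then apply Borell's lemma [5] to the symmetric set $L_0(K\cap-K)$. For every centered $K$ this gives

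$$|K_L|\ge(1-\varepsilon)|K|\qquad\text{if }\ L\ge L_0\log(e/\varepsilon). \tag{5}$$

Theorems 1.1 and 1.2 do not use (5).

Finally, the *proximal sampler* [18] for $\mu\propto e^{-V}$ with step $h$ moves from $x$ as follows. It draws $Y\sim\mathcal N(x,hI)$ and then draws the next point from

$$R_Y(\mathrm dx')\propto e^{-V(x')-\|x'-Y\|^2/(2h)}\,\mathrm dx'.$$

Let $P$ be this transition kernel. For a uniform law it is the ideal In-and-Out chain [17], in which proposals from $\mathcal N(Y,hI)$ are repeated until one lands in the body. For $q\ge1$, the Rényi divergence satisfies [7, 17]

$$\mathcal R_q(\mu_0P^k\|\mu)\le\bigl(1+h/\mathsf C_{\rm LS}(\mu)\bigr)^{-k/q}\,\mathcal R_q(\mu_0\|\mu). \tag{6}$$

This form uses only the forward heat flow and data processing, so $V$ need not be smooth.

## 3 Volume controlled by a logarithmic barrier

Let $K\subset\mathbb R^d$ be centered. At almost every $x\in\partial K$ put

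$$a(x)=\frac{\nu(x)}{\langle x,\nu(x)\rangle},\qquad \mathrm d\sigma(x)=\frac{\langle x,\nu(x)\rangle}{|K|}\,\mathrm dS(x).$$

Then $\langle a(x),y\rangle\le1$ for $y\in K$, and $N_K=\int aa^\top\mathrm d\sigma$.

**Lemma 3.1 (Cone identities).** *We have*

$$\sigma(\partial K)=d,\qquad\int a\,\mathrm d\sigma=0,\qquad\operatorname{Per}(\pi)=\int\|a\|\,\mathrm d\sigma\le\sqrt{d\operatorname{tr}N_K}. \tag{7}$$

*The matrix $N_K$ is positive definite, and $N_K^{1/2}K$ is in LYZ position.*

*Proof.* The first two identities are the divergence theorem for the field $x$ and for constant fields. The third follows from the definitions and Cauchy–Schwarz.

If $X\sim\pi$, then $X/\|X\|_K$ has law $\sigma/d$, and the gradient of the gauge at that point is $a$. Hence

$$N_K=d\,\mathbb E\bigl[\nabla\|X\|_K\,\nabla\|X\|_K^\top\bigr].$$

A null vector of $N_K$ would be a direction along which the gauge is constant, which is impossible for a bounded body. The chain rule gives $N_{TK}=T^{-\top}N_KT^{-1}$. $\square$

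For $u>-1$ define $\varphi(u)=u-\log(1+u)$. Since $\varphi'(u)=u/(1+u)$,

$$\varphi(u)\ge\frac{u^2}{2(1+u_+)}\ge0. \tag{8}$$

**Proposition 3.2 (Barrier inequality).** *Let $A$ be a convex body with centroid $z$. Let $\omega\ge0$ be a bounded measurable function on $\partial K$ such that, for $\sigma$-almost every $x$,*

$$\langle a(x),y\rangle\le1+\omega(x)\qquad(y\in A).$$

*Then*

$$\log\frac{|A|}{|K|}\le\int\log\bigl(1+\omega-\langle a,z\rangle\bigr)\,\mathrm d\sigma=\int\omega\,\mathrm d\sigma-\int\varphi\bigl(\omega-\langle a,z\rangle\bigr)\,\mathrm d\sigma. \tag{9}$$

*If $A\subseteq K$, one may take $\omega=0$.*

*Proof.* The body $A-z$ is centered, and

$$0<\frac{h_{A-z}(\nu)}{h_K(\nu)}=h_A(a)-\langle a,z\rangle\le1+\omega-\langle a,z\rangle.$$

Apply (4) to $K$ and $A-z$. The equality in (9) uses $\int a\,\mathrm d\sigma=0$. $\square$

The sets $A$ used below are not symmetric, even when $K$ is. This is why we need the centered form of Theorem 2.1.

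## 4 Log-Sobolev inequalities in LYZ position

### 4.1 Symmetric bodies

*Proof of Theorem 1.1.* The perimeter bound is (7). Fix a unit vector $\theta$ and $t\ge0$, and let $A=\{y\in K:\langle\theta,y\rangle\ge t\}$. We may assume $|A|>0$. Its centroid $z$ satisfies $\langle\theta,z\rangle\ge t$.

The measure $\sigma$ is even and $a$ is odd. Pairing opposite boundary points in (9), with $\omega=0$, gives

$$\log\pi(A)\le\frac12\int\log\bigl(1-\langle a,z\rangle^2\bigr)\,\mathrm d\sigma\le-\frac12z^\top N_Kz\le-\frac{t^2}{2\,\theta^\top N_K^{-1}\theta}.$$

The last step is Cauchy–Schwarz. Lemma 2.3 applies with $v=2\|N_K^{-1}\|_{\rm op}$. $\square$

### 4.2 Centered bodies and soft boundaries

Call $\rho:\mathbb R^d\to[0,\infty)$ a *penalty* for $K$ if it is convex and $1$-Lipschitz, vanishes exactly on $K$, and satisfies

$$\rho(y)\ge\langle\nu(x),y-x\rangle\qquad(y\in\mathbb R^d) \tag{10}$$

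for almost every $x\in\partial K$. The distance to $K$ is a penalty. If $K=\{y:\langle\nu_i,y\rangle\le b_i,\ i\le m\}$ with unit vectors $\nu_i$, then so is $\max_i(\langle\nu_i,y\rangle-b_i)_+$, because every facet occurs in the list.

Through Section 5.2, we assume that $K$ is in LYZ position, $\rho$ is a penalty, $L\ge1$, and $|K_L|\ge|K|/2$. Put

$$U(y)=\max\{\rho(y),\,L\rho(-y/L)\},\qquad W(\delta)=d\,(4\delta+\delta^2).$$

The function $U$ is convex and $1$-Lipschitz, and its zero set is $K_L$. By (10), $U(y)\le\delta$ implies

$$-L-\delta\|a\|\le\langle a,y\rangle\le1+\delta\|a\|\qquad\sigma\text{-almost everywhere}. \tag{11}$$

Since $\|y\|^2=\int\langle a,y\rangle^2\mathrm d\sigma$, the sublevel sets of $U$ are bounded. In particular, $K_L$ lies in the ball of radius $L\sqrt d$.

**Lemma 4.1.** *For $\delta\ge0$, every convex body $A\subseteq\{U\le\delta\}$ with centroid $z$ satisfies*

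$$|A|\le|K|\exp\Bigl(\frac{W(\delta)}4-\frac{\|z\|^2}{16L}\Bigr).$$

*Proof.* Put $\omega=\delta\|a\|$ and $u=\omega-\langle a,z\rangle$. By (11), $-1<u\le L+2\omega$. We claim that

$$\langle a,z\rangle^2\le16L\,\varphi(u)+4\omega^2. \tag{12}$$

If $\omega\le L$, then $1+u_+\le4L$. So (8) gives $u^2\le8L\varphi(u)$, and (12) follows from $\langle a,z\rangle^2\le2u^2+2\omega^2$. If $\omega>L$, then (11) gives $|\langle a,z\rangle|\le2\omega$, which again implies (12).

Integrating (12) and using $N_K=I$, we obtain

$$\|z\|^2\le16L\int\varphi(u)\,\mathrm d\sigma+4\delta^2d.$$

Also $\int\omega\,\mathrm d\sigma\le\delta d$ by (7). Proposition 3.2 now gives

$$\log\frac{|A|}{|K|}\le\delta d+\frac{\delta^2d}{4L}-\frac{\|z\|^2}{16L}.\qquad\square$$

**Theorem 4.2 (Hard and soft targets).** *Let $\pi_L$ be uniform on $K_L$, and let $\mu\propto e^{-W(U)}$. Both laws have log-Sobolev constant at most $CL$. Moreover,*

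$$\mu\ge\tfrac38\,\pi_L,\qquad\mu(U>\Delta)\le\tfrac83\,e^{-3W(\Delta)/4}\quad(\Delta\ge0). \tag{13}$$

*Proof.* Let $H=\{y:\langle\theta,y\rangle\ge t\}$ with $\|\theta\|=1$ and $t\ge0$. The centroid of any convex body in $H$ has norm at least $t$. Lemma 4.1 with $\delta=0$ therefore gives $\pi_L(H)\le2e^{-t^2/(16L)}$.

The law $\mu$ is logconcave, because $W$ is convex and increasing. For every Borel set $E$,

$$\int_Ee^{-W(U)}=\int_0^\infty W'(\delta)\,e^{-W(\delta)}\,|E\cap\{U\le\delta\}|\,\mathrm d\delta.$$

Insert Lemma 4.1 and use $\int_\Delta^\infty W'e^{-3W/4}=\frac43e^{-3W(\Delta)/4}$. For $E=\mathbb R^d$, $E=H$, and $E=\{U>\Delta\}$, this bounds the left side by

$$\tfrac43|K|,\qquad\tfrac43|K|\,e^{-t^2/(16L)},\qquad\tfrac43|K|\,e^{-3W(\Delta)/4},$$

respectively. The integrand equals one on $K_L$, so the normalizing constant lies between $|K|/2$ and $\frac83|K_L|$. This proves (13) and $\mu(H)\le\frac83e^{-t^2/(16L)}$. Apply Lemma 2.3 to both laws. $\square$

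## 5 Cold-start consequences and comparisons

### 5.1 The ideal chain

**Lemma 5.1 (The first step).** *Let $\lambda$ be either $\pi_L$ or $\mu$, and let $P$ be its proximal sampler with step $h\le1$. For $x_0\in K_L$ and $q\ge2$,*

$$\mathcal R_q(\delta_{x_0}P\|\lambda)\le2+d\log\bigl(2L\sqrt{qd/h}\bigr).$$

*Proof.* Put $\eta=(2L\sqrt{qd/h})^{-1}$ and $S=(1-\eta)x_0+\eta K_L\subseteq K_L$. Every point of $S$ is within $\sqrt{h/q}$ of $x_0$. By (13), $\lambda\ge\frac38\eta^d\operatorname{Unif}(S)$.

Write $\gamma=\mathcal N(0,hI)$. By data processing and this domination,

$$\mathcal R_q(\delta_{x_0}P\|\lambda)\le\mathcal R_q(\delta_{x_0}*\gamma\,\|\,\lambda*\gamma)\le\log\frac8{3\eta^d}+\mathcal R_q\bigl(\delta_{x_0}*\gamma\,\|\operatorname{Unif}(S)*\gamma\bigr).$$

Since $v\mapsto v^{1-q}$ is convex, the last term is at most $\max_{x\in S}q\|x-x_0\|^2/(2h)\le1/2$. $\square$

**Theorem 5.2 (Ideal In-and-Out from a point).** *Let $K$ be in LYZ position with $|K_L|\ge|K|/2$. Let $q\ge2$ and $\varepsilon\in(0,1/2)$. Run the ideal In-and-Out chain on $K_L$ with $h=1/(16d^2)$. For every $x_0\in K_L$,*

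$$\mathcal R_q(\delta_{x_0}P^k\|\pi_L)\le\varepsilon\qquad\text{whenever }\ k\ge CqLd^2\log\frac{qdL}\varepsilon.$$

*In stationarity, the first proposal of a step is accepted with probability at least $2/3$.*

*Proof.* The convergence bound follows from Lemma 5.1, Theorem 4.2, and (6).

In stationarity the first proposal is $X+\sqrt{2h}\,Z$, where $X\sim\pi_L$ and $Z$ is an independent standard Gaussian. For a fixed vector $v$, integration along lines parallel to $v$ gives

$$|K_L\setminus(K_L-v)|\le\int_{\partial K_L}\langle\nu,v\rangle_+\,\mathrm dS.$$

Surface area is monotone under inclusion of convex bodies, so $|\partial K_L|\le|\partial K|\le2d|K_L|$. Also $\mathbb E\langle\nu,\sqrt{2h}\,Z\rangle_+\le\sqrt{h/3}$. The rejection probability is therefore at most $2d\sqrt{h/3}<1/3$. $\square$

### 5.2 An implemented chain

We now run the proximal sampler on the soft law $\mu$. Its restricted Gaussian step is implemented by rejection, using concentration of the potential. This device is due to Gopi, Lee, and Liu [12] and Fan, Yuan, and Chen [10].

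**Theorem 5.3 (Cold start with a penalty oracle).** *Let $K$ be supplied in LYZ position, together with an evaluation oracle for a penalty. Let $\varepsilon\in(0,1/10)$, and let $L\ge1$ satisfy $|K_L|\ge(1-\varepsilon/4)|K|$. From any $x_0\in K_L$, an algorithm returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. On every execution it makes*

$$O\bigl(Ld^2\log^6(dL/\varepsilon)\bigr)$$

*oracle calls. By (5), $L$ can always be chosen so that this is $\widetilde O(d^2)$.*

*Proof.* Write $V=W(U)$. For a sufficiently large universal constant $C_0$, set

$$s=C_0\sqrt{\log(dL/\varepsilon)},\qquad G=W'(s+2)=2d(s+4),\qquad h=(Gs)^{-2},\qquad k=1+\lceil Ls^3/h\rceil.$$

Note that $k\le CLd^2s^7$.

*The ideal run.* Let $X_0=x_0,Y_0,X_1,\dots,X_k$ be the exact proximal sampler for $\mu$. Lemma 5.1 and data processing give $\mathcal R_2(\operatorname{law}(X_j)\|\mu)\le ds^2/4$ for all $j\ge1$. By Theorem 4.2 and (6), the divergence at $j=k$ is at most $ds^2e^{-cs^3}\le e^{-s^2}$.

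Cauchy–Schwarz and (13) give, for every $j$,

$$\mathbb P(U(X_j)>s)\le\Bigl(e^{ds^2/4}\cdot\tfrac83e^{-3ds^2/4}\Bigr)^{1/2}\le2e^{-s^2/4}.$$

Let $m(y)$ be the least median of $U$ under $\gamma_y=\mathcal N(y,hI)$. Since $U$ is $1$-Lipschitz,

$$m(Y_j)\le U(X_j)+\|Y_j-X_j\|+\sqrt{2dh}.$$

We have $\|Y_j-X_j\|\le\sqrt h(\sqrt d+s)$ except with probability $e^{-s^2/2}$, and $\sqrt h\,(3\sqrt d+s)\le1$. Hence

$$\mathbb P(m(Y_j)>s+1)\le3e^{-s^2/4}. \tag{14}$$

*One implemented step.* Given $y$, draw $x'\sim\gamma_y$ and record $b=V(x')$. Then draw independent points $x\sim\gamma_y$, accepting each with probability $\min\{1,e^{b-V(x)-2}\}$. Return the first accepted point. If there is none after $\lceil2e^4s^2\rceil$ trials, return $x_0$.

Suppose $m=m(y)\le s+1$, and let $\mathcal G=\{x:|U(x)-m|\le s\sqrt h\}$. Gaussian isoperimetry gives $\gamma_y(\mathcal G^c)\le e^{-s^2/2}$. Since $s\sqrt h=1/G\le1$ and $W'\le G$ on $[0,s+2]$, we have $|V-W(m)|\le1$ on $\mathcal G$.

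Assume $x'\in\mathcal G$. On $\mathcal G$, the acceptance probability then equals $e^{b-V-2}$ and is at least $e^{-4}$. So each trial succeeds with probability at least $e^{-4}/2$, and all trials fail with probability at most $e^{-s^2}$. The law of an accepted point gives mass at most $2e^4e^{-s^2/2}$ to $\mathcal G^c$. Conditioned on $\mathcal G$, it is exactly $R_y(\cdot\mid\mathcal G)$.

It remains to bound $R_y(\mathcal G^c)$. Everywhere, $W(m)-V\le G(m-U)_+$. By Gaussian isoperimetry, the right side is stochastically dominated under $\gamma_y$ by $|g|/s$, where $g$ is standard normal. Cauchy–Schwarz gives

$$R_y(\mathcal G^c)\le2e\int_{\mathcal G^c}e^{W(m)-V}\,\mathrm d\gamma_y\le2e\bigl(\mathbb Ee^{2|g|/s}\bigr)^{1/2}e^{-s^2/4}\le Ce^{-s^2/4}.$$

Thus the implemented step is within $Ce^{-s^2/4}$ of $R_y$ in total variation.

*The output.* Couple the implemented and ideal runs until they first differ. By (14) and a union bound, the implemented endpoint is within $Cke^{-s^2/4}$ of $\mu$.

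Perform $J=\lceil3\log(4/\varepsilon)\rceil\le s^2$ independent runs. Return the first endpoint at which $U=0$, or $x_0$ if there is none. For exact draws from $\mu$, (13) bounds the probability of the latter event by $(5/8)^J\le\varepsilon/4$. Otherwise the returned point has law $\pi_L$, which is within $\varepsilon/4$ of $\pi$. The total error is at most

$$\varepsilon/2+CJke^{-s^2/4}\le\varepsilon$$

when $C_0$ is large. Each evaluation of $V$ takes two oracle calls, so the number of calls is $O(Jks^2)=O(Ld^2s^{11})$. $\square$

Theorems 5.2 and 5.3 are the formal version of Theorem 1.3.

### 5.3 Sharpness

**Proposition 5.4.** *The following hold for all sufficiently large $d$.*

*(i) Every affine image of the cube satisfies $\mathsf C_{\rm LS}\operatorname{Per}^2\ge d^2/3$.*

*(ii) If $\pi$ is an affine image of the product of $d$ standard exponential laws, and $\pi'\le2\pi$ is a probability measure, then $\mathsf C_{\rm LS}(\pi')\operatorname{Per}(\pi)^2\ge cd^2\log d$.*

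*(iii) Some symmetric isotropic body satisfies $\mathsf C_{\rm LS}\operatorname{Per}^2\ge cd^3$.*

*(iv) If $d$ is a power of two, there is a symmetric body such that each of its affine images containing a unit ball has $\mathsf C_{\rm LS}\ge c\sqrt d/\log d$.*

*Proof.* After an invertible affine map with linear part $T$, the original coordinate $X_i$ is an affine function with Lipschitz constant $\lambda_i=\|T^{-\top}e_i\|$.

(i) For the image of $[-1,1]^d$ we have $\operatorname{Per}=\sum_i\lambda_i$. Choose $i$ with $\lambda_i\le\operatorname{Per}/d$, and apply (3) with $\operatorname{Var}X_i=1/3$.

(ii) The jumps of the density across its $d$ facets give $\operatorname{Per}(\pi)\ge\sum_i\lambda_i$. So the set $I$ of indices with $\lambda_i\le2\operatorname{Per}(\pi)/d$ has at least $d/2$ elements. Since $\mathbb E_{\pi'}X_i\le2$, the first inequality in (3) gives

$$\mathbb E_{\pi'}\max_{i\in I}X_i\le2+\frac{2\operatorname{Per}(\pi)}d\sqrt{2\,\mathsf C_{\rm LS}(\pi')\log d}.$$

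Under $\pi$, the maximum is below $\log(d/4)$ with probability at most $(1-4/d)^{d/2}\le e^{-2}$. The left side is therefore at least $(1-2e^{-2})\log(d/4)$.

(iii) Consider $\{(y,t)\in\mathbb R^{d-1}\times\mathbb R:\|y\|_\infty+|t|/d\le1\}$. All its vectors $a$ have norm at least one, so its perimeter is at least $d$. The coordinate $t$ has density $\frac12(1-|t|/d)^{d-1}$. Hence $\mathbb P(t\ge d/2)=2^{-d-1}$, and (3) gives $\mathsf C_{\rm LS}\ge cd$. The covariance is diagonal with entries of order one, so passing to isotropic position changes both bounds by constant factors.

(iv) Let $v_1,\dots,v_d$ be an orthonormal Hadamard basis, with entries $\pm d^{-1/2}$. Put

$$\Lambda=3\log(2ed),\qquad\tau=\Lambda\sqrt d/2,\qquad K=\{x:\|x\|_1\le d,\ |\langle v_j,x\rangle|\le\Lambda\text{ for all }j\}.$$

If $TK$ contains a unit ball, then by symmetry it contains the centered one. Hence $\|T^{-\top}v_j\|\le\Lambda$ for every $j$. Summing squares shows that $\lambda_i\le\Lambda$ for some $i$.

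Let $X$ be uniform on $\{\|x\|_1\le d\}$. Then $X_i$ has density $\frac12(1-|t|/d)^{d-1}$. Given $X_i=t\in[0,\tau]$, the other coordinates are jointly logconcave, centered, and uncorrelated, with variances at most two.

A real logconcave variable with second moment at most one exceeds $u$ in absolute value with probability at most $e^{1-u}$ [23]. So, with conditional probability at least $1/2$, the other coordinates contribute at most $\Lambda/2$ to every $|\langle v_j,X\rangle|$. Coordinate $i$ contributes at most $\Lambda/2$ as well. Since $\tau\le d/2$, the uniform law on $K$ satisfies

$$\mathbb P(X_i\ge\tau-1)\ge\tfrac14(1-\tau/d)^{d-1}\ge\tfrac14e^{-2\tau}.$$

Comparison with (3) gives $\mathsf C_{\rm LS}\ge c\tau/\Lambda^2\ge c\sqrt d/\log d$. $\square$

In example (iii), LYZ position compresses the coordinate $t$ by a factor of order $\sqrt d$. This makes its tail subgaussian on the unit scale and leaves the perimeter of order $d$. The covariance cannot detect that such a compression is available, whereas the normals can.

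The known instability of the covariance under Gaussian tilts [11] plays no role here, since no tilt is used.

**Limitations.** Theorem 5.2 counts ideal steps, as does the proper-step analysis in [19]. Its acceptance bound holds in stationarity, and it does not control the rejected proposals along a cold trajectory. Theorem 5.3 counts every oracle call, but in general a penalty oracle is stronger than a membership oracle. The two have the same arithmetic cost for a polytope given by its inequalities. So we do not improve the membership-query bounds of [13, 16] for general bodies.

Exact centering and LYZ position are hypotheses of both sampling theorems, just as exact centering and isotropy are in [13]. We make no claim about the cost of finding this position.

## 6 General logconcave laws

Let $\mathcal K\subset\mathbb R^n$ be closed and convex with nonempty interior, and let $\ell$ be linear. Suppose that $p\propto e^{-\ell}\mathbf 1_{\mathcal K}$ is a probability density with mean zero. We call this an *exponential law* and denote it by $\mathsf P$. On $\partial\mathcal K$ put

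$$a=\frac\nu{\langle x,\nu\rangle},\qquad\mathrm d\sigma=\langle x,\nu\rangle\,p\,\mathrm dS,\qquad N=\int aa^\top\mathrm d\sigma.$$

The origin is interior, so $a$ is bounded. The density decays exponentially, so the divergence theorem applies and gives

$$\sigma(\partial\mathcal K)=n-\mathbb E\ell(X)=n,\qquad\int a\,\mathrm d\sigma=-\nabla\ell.$$

Adding the boundary and interior parts of the gradient of $p$, we get

$$\operatorname{Per}(\mathsf P)=\int\|a\|\,\mathrm d\sigma+\|\nabla\ell\|\le2\sqrt{n\operatorname{tr}N}. \tag{15}$$

A null vector of $N$ would make $\mathcal K$ invariant along a line, contradicting integrability. Under an invertible linear map $T$, the measure $\sigma$ is pushed forward and $a$ becomes $T^{-\top}a$. Thus every exponential law has a linear image with $N=I$.

### 6.1 The barrier inequality and a fixed truncation

**Lemma 6.1.** *Let $A\subseteq\mathcal K$ be closed and convex with $\mathsf P(A)>0$, and let $z=\mathbb E[X\mid X\in A]$. Then*

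$$\log\frac1{\mathsf P(A)}\ge\int\varphi(-\langle a,z\rangle)\,\mathrm d\sigma.$$

*Proof.* For an integer $m\ge1$ define

$$K_m=\{(x,w)\in\mathcal K\times\mathbb R^m:\ \|w\|_\infty\le1-\ell(x)/m\}.$$

The sublevel sets of $\ell$ in $\mathcal K$ are bounded, so $K_m$ is a convex body. The $x$-marginal $\mathsf P_m$ of its uniform law has density

$$p_m\propto(1-\ell/m)_+^m\,\mathbf 1_{\mathcal K}.$$

Write the centroids of $K_m$ and $K_m\cap(A\times\mathbb R^m)$ as $(c_m,0)$ and $(z_m,0)$. The second set has positive volume for large $m$. Since $(1-\ell/m)_+^m\le e^{-\ell}$, dominated convergence gives

$$p_m\to p,\qquad c_m\to0,\qquad z_m\to z,\qquad\mathsf P_m(A)\to\mathsf P(A).$$

Center $K_m$ and apply Proposition 3.2 with $\omega=0$. Because $\varphi\ge0$, we may keep only the part of $\partial K_m$ lying over $\partial\mathcal K$. There the normal is $(\nu(x),0)$, and integration over $w$ produces $p_m(x)$. Hence

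$$\log\frac1{\mathsf P_m(A)}\ge\int_{\partial\mathcal K}\varphi\Bigl(-\frac{\langle\nu,z_m-c_m\rangle}{\langle\nu,x-c_m\rangle}\Bigr)\langle\nu,x-c_m\rangle\,p_m\,\mathrm dS.$$

Fatou's lemma completes the proof. $\square$

**Theorem 6.2 (Exponential laws).** *Let $\mathsf P$ be an exponential law on $\mathbb R^n$ with $N=I$. For $\varepsilon\in(0,1/2]$, put $L=\log(2en/\varepsilon)$ and*

$$D=\Bigl\{y\in\mathcal K:\ \int\bigl(1-\langle a,y\rangle-L\bigr)_+^2\,\mathrm d\sigma\le1\Bigr\}.$$

*Then $D$ is closed and convex, $\mathsf P(D)\ge1-\varepsilon$, and $\mathsf P_D=\mathsf P(\cdot\mid D)$ satisfies*

$$\operatorname{Per}(\mathsf P_D)\le4n,\qquad\mathsf C_{\rm LS}(\mathsf P_D)\le CL.$$

*Proof.* The function defining $D$ is continuous and convex, so $D$ is closed and convex.

*Mass.* For fixed $a$, the slack $\xi=1-\langle a,X\rangle$ is nonnegative and logconcave with mean one. Its survival function $S$ is logconcave, with $S(0)=1$. Fix $t>0$ with $0<S(t)<1$, and write $S(t)=e^{-\beta t}$. Then $S(u)\ge e^{-\beta u}$ on $[0,t]$, so $1\ge(1-S(t))/\beta$. Markov's inequality gives $tS(t)\le1$, and therefore $\beta t\ge t-1$. Thus $S(t)\le e^{1-t}$. This bound is immediate when $S(t)\in\{0,1\}$.

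It follows that $\mathbb E(\xi-L)_+^2\le2e^{1-L}$. Integrating over $\sigma$ and applying Markov's inequality gives $\mathsf P(D^c)\le2ne^{1-L}=\varepsilon$.

*Perimeter.* Each superlevel set of $p\mathbf 1_D$ is a convex subset of the corresponding superlevel set of $p$. The coarea formula, monotonicity of surface area, and (15) give $\operatorname{Per}(\mathsf P_D)\le\operatorname{Per}(\mathsf P)/\mathsf P(D)\le4n$.

*Tails.* For every $u>-1$,

$$u^2\le4L\,\varphi(u)+4(1+u-L)_+^2. \tag{16}$$

When $1+u\le2L$, this follows from (8). Otherwise $0<u\le2(1+u-L)$.

Let $A=\{y\in D:\langle\theta,y\rangle\ge t\}$, where $\|\theta\|=1$ and $t\ge0$, and suppose $\mathsf P(A)>0$. Its conditional mean $z$ lies in $D$ and has norm at least $t$. Integrate (16) with $u=-\langle a,z\rangle$, and use Lemma 6.1:

$$t^2\le\|z\|^2\le4L\log\frac1{\mathsf P(A)}+4.$$

Hence $\mathsf P_D(A)\le2e\cdot e^{-t^2/(4L)}$, and Lemma 2.3 applies. $\square$

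The case $\ell=0$ applies to every convex body in LYZ position, and $\mathsf P_D$ is then uniform on a convex subset.

### 6.2 Returning to the original space

*Proof of Theorem 1.2.* Write the density as $e^{-V}$, with $V$ convex, lower semicontinuous, and possibly infinite. It is the $x$-marginal of the density $e^{-t}$ on the epigraph $\{(x,t):V(x)\le t\}$. Choose an invertible affine map $F$ of $\mathbb R^{d+1}$ that sends this lifted law to an exponential law $\mathsf P$ with $N=I$.

Let $\Pi$ be the orthogonal projection whose kernel is the image of the $t$-axis under the linear part of $F$. Identify its range isometrically with $\mathbb R^d$. Then $\Pi F(x,t)$ does not depend on $t$, and it is an invertible affine function of $x$. So $\pi=\Pi_\#\mathsf P$ is an affine image of the given law. By (15), $\operatorname{Per}(\pi)\le2(d+1)$.

Take $\pi_\varepsilon=\Pi_\#\mathsf P_D$. It is logconcave, and $\pi_\varepsilon\le\pi/(1-\varepsilon)$. Projection increases neither the perimeter nor the log-Sobolev constant, so Theorem 6.2 with $n=d+1$ gives the two remaining bounds. $\square$
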